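# FINITE-SAMPLE INDIFFERENCE-ZONE SELECTION AND THE PRICE OF NON-NORMALITY: THE KNOWN VARIANCE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study indifference-zone (IZ) ranking and selection when samples are independent and only bounds $\lambda_x^2$ on their variances are known. With known variances, the Bayes-inspired Indifference Zone (BIZ) procedure is asymptotically valid, but its probability of correct selection can be arbitrarily small. We give procedures that meet the IZ guarantee at level $P^*$ for all such distributions, every number of alternatives $k$, and every IZ parameter $\delta$.

We then bound what this costs as $k\to\infty$ and $\delta\to0$, at any relative rates and with variances of comparable size. Put $L=\log\frac1{1-P^*}$. For normal samples, the least worst-case expected sample size is asymptotically $2L\sum_x\lambda_x^2/\delta^2$. Over all distributions obeying the variance bounds, the factor $2L$ is replaced by one between $\max\{2L,4P^*\}$ and $2L+1.17$. It is exactly $2L$ once $L$ exceeds an absolute, though very large, constant. In this limit, normal samples are therefore least favorable at sufficiently high confidence, and are not when $P^*\le0.79$.

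## 1 INTRODUCTION

Simulation is often used to choose one design from a long list, such as a staffing plan for a call center. The outputs, such as waiting times or costs, may be skewed and may occasionally be very large. A ranking and selection procedure for such a problem should keep its statistical promise on these outputs while taking few samples.

In the indifference-zone (IZ) formulation of Bechhofer (1954), the promise is to select the best alternative with probability at least $P^*$ whenever its mean exceeds all others by at least $\delta$. Hong, Fan, and Luo (2021) review the area. The elimination procedures of Paulson (1964) and Kim and Nelson (2001) divide the error probability among $k-1$ comparisons, which is wasteful when $k$ is large. The BIZ procedure of Frazier (2014) avoids this division, as do the procedures of Wang, Wan, and Chen (2023). These guarantees all assume normal samples.

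Toscano-Palmerin and Frazier (2015) remove normality in a limit. For fixed $k$ and known finite variances, they show that a version of BIZ is valid and tight as $\delta\to0$. Their result gives no guarantee at any particular $\delta$, and it does not let $k$ grow. We will see that BIZ can fail completely when $k$ grows. This leaves a basic question: if the guarantee must hold for every distribution with the given variances, how many more samples are needed than in the normal case?

Earlier work addresses parts of this question. Sample sizes linear in $k$ are obtained by Even-Dar, Mannor, and Mansour (2006) and Zhong and Hong (2022). For samples in $[0,1]$, Hassidim, Kupfer, and Singer (2020) obtain a budget approaching $\frac{k}{2\delta^2}\log\frac1{1-P^*}$. Under moment bounds, Glynn and Juneja (2015) give valid procedures, and Agrawal, Juneja, and Glynn (2020) attain first-order optimality as $P^*\to1$ with $k$ fixed. For one bounded mean, Austern and Mackey (2022) give valid confidence intervals with asymptotically normal-theory width. We know of no previous result identifying the worst-case cost of selection over all finite-variance distributions at a fixed $P^*$.

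Our main result, Theorem 2, concerns this cost when there are many alternatives, $\delta$ is small, and no variance dominates. Let $L=\log\frac1{1-P^*}$, and measure expected sample size in units of $\sum_x\lambda_x^2/\delta^2$. The optimal worst-case cost for normal samples then tends to $2L$. We show the following.

- There is an absolute constant $L_0$ such that, for every fixed $L\ge L_0$, the cost over all finite-variance distributions also tends to exactly $2L$.
- Some restriction on $P^*$ is necessary. The cost is asymptotically at least $4P^*$, which exceeds $2L$ when $P^*\le0.79$.
- For every $P^*$, the cost is asymptotically at most $2L+1.17$. At $P^*=0.95$, non-normality thus adds at most 20%.
- For every $P^*$, one procedure is valid for all these distributions, is asymptotically tight, and has asymptotic cost at most $2L$ on any uniformly square-integrable family of noise distributions.

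The worst case includes distributions that change with $\delta$ and obey no central limit theorem. Our proof gives $L_0=10^7$, so the first statement is structural, and the last two are the ones relevant at customary confidence levels. For fixed $k$, Theorem 1 gives a modification of BIZ that is valid at every $\delta$ and asymptotically tight to within $(1-P^*)^2/(k-1)$.

Our tests use exponential inequalities of Delyon (2009) and Catoni (2012), whose sequential use is developed by Howard et al. (2020) and Wang and Ramdas (2023). The main new ingredient is a stopping rule that cancels the first-order effect of a random walk's overshoot without knowing its increment distribution. The classical correction of Siegmund (1979) depends on that distribution.

Section 2 states the problem. Section 3 treats BIZ and its modification. Section 4 describes the procedure for many alternatives, and Section 5 proves the main result. Section 6 evaluates the bounds, and Section 7 concludes.

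## 2 INDIFFERENCE-ZONE RANKING AND SELECTION

There are $k\ge2$ alternatives. Samples from alternative $x$ have distribution $F_x$ and mean $\mu_x$, and all samples are independent. Given known numbers $\lambda_x>0$, let $\mathcal F$ be the set of all $F=(F_1,\dots,F_k)$ in which $F_x$ has variance at most $\lambda_x^2$. Let $\mathcal N\subset\mathcal F$ consist of the normal configurations with variances exactly $\lambda_x^2$. Fix $P^*\in(0,1)$ and write

$$\alpha=1-P^*,\qquad L=\log(1/\alpha),\qquad \Lambda=\sum_x\lambda_x^2 .$$

A procedure samples adaptively, may randomize, and selects an alternative $\hat x$. It takes $N_x$ samples from $x$ and $N$ samples in total. Its probability of correct selection (PCS) is the probability that it stops and selects the largest mean.

A procedure meets the *IZ guarantee* on a class if its PCS is at least $P^*$ for every member of that class whose largest mean exceeds the others by at least $\delta$. It meets the stronger *good selection guarantee* if every member satisfies

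$$\mathbb P\big(\mu_{\hat x}>\max_x\mu_x-\delta\big)\ge P^* .$$

For $\mathcal C=\mathcal F$ or $\mathcal N$, define

$$N^*(\mathcal C)=\inf\ \sup_{F\in\mathcal C}\mathbb E_FN,$$

where the infimum is over procedures meeting the IZ guarantee on $\mathcal C$. The supremum includes all vectors of means, in particular those with ties.

We study sequences of problems in which $P^*$ is fixed and

$$\frac{(\log k)^2\max_x\lambda_x^2}{\Lambda}\to0,\qquad \frac{k\delta^2}{\Lambda}\to0. \tag{1}$$

If the $\lambda_x$ stay between two positive constants, (1) says just that $k\to\infty$ and $\delta\to0$. Our lower bounds use distributions with variances exactly $\lambda_x^2$, so the results also hold when the variances are known exactly.

## 3 THE BIZ PROCEDURE WITH FINITE-VARIANCE SAMPLES

With common variance 1, BIZ takes one sample per stage from each alternative in a contention set $A$. It computes

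$$q_x=\frac{e^{\delta Y_x}}{\sum_{y\in A}e^{\delta Y_y}},$$

where $Y_x$ is the sum of the samples from $x$. It stops if the largest $q_x$ reaches a threshold, initially $P^*$. Otherwise it eliminates alternatives whose $q_x$ has fallen to a second threshold, which is at most $1-(P^*)^{1/(k-1)}$.

To see how this can fail, take $P^*>1/2$, so that nothing is eliminated before the first stage. Let $\mu=(0,\dots,0,\delta)$ with $\delta\le1$. Let the noise have a fixed distribution with mean 0, variance 1, and upper tail asymptotic to a multiple of $y^{-3}$. The gap between the two largest first-stage samples, divided by $k^{1/3}$, converges in distribution to a strictly positive limit. The largest sample comes from an inferior alternative with probability tending to one. BIZ stops at once if $\delta$ times this gap exceeds $\log(k/\alpha)$. Its PCS therefore tends to zero whenever $\delta k^{1/3}/\log k\to\infty$.

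We repair the procedure by writing its update recursively and replacing the exponential function with

$$g(u)=\begin{cases}1+u+u^2/2,&u\ge-1,\\ 1/2,&u<-1.\end{cases}$$

**Algorithm 1: Robust BIZ.** Set $s^2=\delta\min_x\lambda_x$, $\theta=2\delta/(2s^2+\delta^2)$, and $c=\alpha/(k-1+\alpha)$. Start with $A=\{1,\dots,k\}$ and all $w_x=1/k$. Repeat the following until one alternative remains, and select it.

1. For each $x\in A$, let $\bar X_x$ be the average of $\lceil\lambda_x^2/s^2\rceil$ new samples.
2. For each $x\in A$, compute $q_x=w_x/\sum_{y\in A}w_y$ and $b_x=\sum_{y\in A}q_y\,g(\theta(\bar X_y-\bar X_x))$. Then replace each $w_x$ by $w_x/b_x$.
3. Remove every $x$ with $w_x\le c$. If this would empty $A$, keep one alternative of largest weight.

Its *Brownian counterpart* observes $B_x(t)=a_xt+W_x(t)$, where the $W_x$ are independent standard Brownian motions. It uses the weights

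$$w_x(t)=\big(1-(k-|A|)c\big)\frac{e^{B_x(t)}}{\sum_{y\in A}e^{B_y(t)}}$$

and removes $x$ when $w_x$ reaches $c$. This is continuous-time BIZ with an elimination threshold that rises after each elimination. Let $T_x$ be the time for which it observes $x$.

**Theorem 1.** *Algorithm 1 meets the IZ guarantee on $\mathcal F$ for every $k$ and $\delta$.*

*Fix $k$, and suppose that samples from $x$ are $\delta a_x$ plus noise from a fixed distribution with mean 0 and variance $\lambda_x^2$. As $\delta\to0$, the selection and $(\delta^2N_x/\lambda_x^2)_x$ converge jointly in distribution to the selection of the Brownian counterpart and $(T_x)_x$. For $a=(0,\dots,0,1)$, the PCS tends to $P^*+\alpha^2/(k-1+\alpha)$.*

*Proof.* The function $g$ is nondecreasing, is at most $1+u+u^2/2$, and satisfies $g(u)g(-u)\ge1$. Pairing the terms $(x,y)$ and $(y,x)$ and using the arithmetic–geometric mean inequality gives

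$$\sum_x\frac{q_x}{b_x}=\sum_{x,y}q_xq_y\frac{g(\theta(\bar X_y-\bar X_x))}{b_x^2}\ge\Big(\sum_x\frac{q_x}{b_x}\Big)^2 .$$

So the total weight never increases, and $w_x\le1$.

Suppose $\mu_k\ge\mu_y+\delta$ for all $y\ne k$. Shifting the mean of $\bar X_y-\bar X_k$ up to $-\delta$ shows that

$$\mathbb E\,g(\theta(\bar X_y-\bar X_k))\le1-\theta\delta+\theta^2(2s^2+\delta^2)/2=1 .$$

Hence $1/w_k-1$ is a nonnegative supermartingale starting at $k-1$. By Ville's inequality, the probability that $w_k$ ever falls to $c$ is at most $(k-1)/(1/c-1)=\alpha$.

On the complementary event the procedure stops almost surely. Indeed, each stage has a fixed positive probability that $\bar X_y-\bar X_k\le-\delta$ for all $y\ne k$. While $|A|\ge2$, such a stage has $b_k\le1-c(1-g(-\theta\delta))<1$. Infinitely many such stages would contradict the convergence of $1/w_k$ to a limit in $[1,\infty)$. This proves the guarantee.

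For the limit, generate the averages $\bar X_{jx}$ for all stages $j$, whether used or not, and put $v_{jx}=\theta\bar X_{jx}$. Since $s\to0$ and $\delta/s\to0$, Donsker's theorem gives

$$B^\delta_x(t):=\sum_{j\le ts^2/\delta^2}v_{jx}\ \Rightarrow\ B_x(t),$$

and time $t$ corresponds to $(1+o(1))\lambda_x^2t/\delta^2$ samples. On bounded time intervals, $\max_j|v_{jx}|\to0$ in probability and $\sum_jv_{jx}^2$ has bounded mean. Thus $\sum_j|v_{jx}|^3\to0$ in probability. By Skorohod's representation, we may take these convergences to be almost sure and locally uniform.

As $\log g(u)=u+O(|u|^3)$ near zero, stage $j$ has

$$b_x=e^{-v_{jx}}\Big(\sum_yq_ye^{v_{jy}}\Big)\exp\big(O(\max_y|v_{jy}|^3)\big).$$

It follows that survivors satisfy $w_x/w_y=\exp(B^\delta_x-B^\delta_y+o(1))$. Each removed alternative leaves with weight $c+o(1)$, so the survivors have total weight $1-(k-|A|)c+o(1)$.

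For a given $A$, the region $\{\min_{x\in A}w_x>c\}$ is bounded and convex modulo a common shift of the coordinates. Almost surely, Brownian motion reaches its boundary and immediately leaves its closure. It does so at a point where exactly one weight equals $c$, since points where two do lie on smooth manifolds of codimension two. Induction over the $k-1$ eliminations shows that their order and times converge.

When $a=(0,\dots,0,1)$, the Brownian process $1/w_k$ is a bounded continuous martingale starting at $k$. It ends at $1/(1-(k-1)c)$ if $k$ is selected and at $1/c$ otherwise. Optional stopping gives PCS $=1-(k-1)c$, which is the stated value. ∎

## 4 A PROCEDURE FOR MANY ALTERNATIVES

When $k$ is large, BIZ in effect tests each alternative against a common level determined by the rest. We now make this structure explicit, so that we can control the sample size uniformly over $\mathcal F$.

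Consider first one stream of independent copies of a variable $X$ with $\operatorname{Var}X\le1$, and fix $0<d\le1/10$. Call $X$ *high* if $\mathbb EX\ge d$ and *low* if $\mathbb EX\le0$. Given $\ell>0$, we want a rule that stops quickly if $X$ is low, and stops with probability at most $e^{-\ell}$ if $X$ is high.

Let $\bar u$ denote $u$ clipped to $[-3/2,3]$, and set $\psi(u)=\bar u-\bar u^2/6$. Transform each observation by

$$u=d(d-X),\qquad \zeta=\psi(u)-d^2/3,\qquad \xi=\zeta+\zeta^4/4096 .$$

Then $-9/4\le\zeta\le3/2$ and $-9/4\le\xi\le2$. Also $0.99|\zeta|\le|\xi|\le1.01|\zeta|$. We consider three stopping rules and write $\tau$ for the number of observations used.

**Rule A.** Stop when the sum of the $\zeta$'s reaches $\ell$.

**Rule B.** Start from $D=\ell+3/2-\log(5/2)$ and subtract each new $\zeta$ from $D$. Whenever $D<3/2$, including initially, reset $D$ to $3/2$ with probability $2D/3$. Otherwise set $D=0$ and stop. Since $\zeta\le3/2$, the value of $D$ is never negative.

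**Rule C** (for $\ell\ge10$). A *climb of length* $t$ observes new $\xi$'s until their sum exceeds $t$. The excess is its *overshoot*. Draw independent $V_1,V_2$ uniformly from $[0,1]$. Perform four successive climbs, with overshoots $R_1,\dots,R_4$ and lengths

$$V_1,\qquad V_2,\qquad \tfrac\ell2-(V_2+R_2)-R_1,\qquad \tfrac\ell2-(V_1+R_1)-R_2,$$

and then stop. The sum of all the observed $\xi$'s is

$$S_\tau=\ell+\Delta,\qquad \Delta=(R_3-R_1)+(R_4-R_2),\qquad|\Delta|\le4. \tag{2}$$

The selection procedure has a parameter $0<\varepsilon\le1/100$. Put

$$\nu_x^2=\lambda_x^2+\delta^2/\varepsilon,\qquad r=\Big\lceil8\log\frac{k}{\varepsilon\alpha}\Big\rceil,\qquad \ell=\log\frac1{(1-\varepsilon)\alpha}.$$

Let $\hat\mu_x$ be a median of $r$ averages, each of $\lceil4\nu_x^2/(\varepsilon\delta)^2\rceil$ samples. These samples are reserved for this purpose and are drawn only if $\hat\mu_x$ is needed. Write $M_x$ for their number. By the inequalities of Chebyshev and Hoeffding,

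$$\mathbb P(|\hat\mu_x-\mu_x|>\varepsilon\delta)\le e^{-r/8}\le\frac{\varepsilon\alpha}{k},\qquad M_x\le\frac{5r\nu_x^2}{\varepsilon^2\delta^2}. \tag{3}$$

**Algorithm 2: Screening against a sampled level.** Choose one of Rules A, B and C.

1. Draw $J=\lceil r/\varepsilon^4\rceil$ alternatives independently, with probabilities proportional to $\nu_x^2$. Call the resulting set $A_0$, and let $m=\max_{x\in A_0}\hat\mu_x$.
2. For each $x\notin A_0$, apply the rule to new samples of $x$, transformed as $(X-m-\varepsilon\delta)/\nu_x$, with $d=(1-2\varepsilon)\delta/\nu_x$. Take at most $\lceil M_x/\varepsilon\rceil$ samples. Eliminate $x$ if the rule stops within this allowance.
3. Among the alternatives not eliminated, including those in $A_0$, select one with the largest $\hat\mu_x$.

Note that $d\le\sqrt\varepsilon\le1/10$ in Step 2. A random subset is also used as a safeguard by Hassidim, Kupfer, and Singer (2020).

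## 5 VALIDITY AND SAMPLE SIZE WHEN THE VARIANCES ARE KNOWN

### 5.1 Proof Outline

In the worst case, almost all samples of Algorithm 2 are spent on low alternatives in Step 2. The problem thus reduces to one stream. The transformation $\psi$ gives a supermartingale for every high distribution, and nearly the normal drift $d^2/2$ for every low distribution.

The remaining loss is overshoot, which need not vanish as $d\to0$ because the distribution may depend on $d$. If the transformed walk has jumps of size $\eta$, its overshoot is of order $\eta$. The slack in the inequalities for $\psi$ improves the drift only by a relative amount of order $\eta^2$. For small $\eta$ this cannot pay for the overshoot, however large $\ell$ is.

Rule C reduces the loss to order $\eta^2$. The overshoot over a uniformly distributed level has almost the equilibrium distribution of renewal theory. Shortening a climb by an independent equilibrium variable makes its expected gain exactly equal to its nominal length. To obtain independence, the first two climbs exchange roles in the last two, as in the sample splitting of Schick (1986). The slack then pays for the remaining loss when $\ell$ is large.

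### 5.2 Preliminaries for the Proof of the Main Theorem

We first record the properties of the transformation. Let $I=d^2/2-d^4/6$ and $\gamma=2^{-13}$.

**Lemma 1.** *If $X$ is high, then $\mathbb Ee^{\zeta}\le\mathbb Ee^{\xi+\gamma\xi^4}\le1$. If $X$ is low, then $\mathbb E\zeta\ge I$ and $\mathbb E\xi\ge I+\gamma\,\mathbb E\xi^4$.*

*Proof.* Let $f(u)=1+u+u^2/3$. The derivative of $\log f(u)-u+u^2/6$ is $u^3/(9f(u))$. On $[0,3]$ we have $f\le7$ and $0\le\psi(u)\le u$. On $[-3/2,0]$ we have $f\le1$ and $|\psi(u)|\le5|u|/4$. Integrating from zero gives a quantitative form of Delyon's inequality on $[-3/2,3]$:

$$u-u^2/6\le\psi(u),\qquad \psi(u)+\psi(u)^4/256\le\log f(u). \tag{4}$$

Both inequalities extend to all $u$, since clipping does not decrease $u-u^2/6$ and does not increase $f$. The functions $\psi$ and $\psi+\psi^4/256$ are nondecreasing.

Let $\kappa=d^2/3$. If $X$ is high, then $\mathbb Eu\le0$ and $\operatorname{Var}u\le d^2$. Shifting $u$ up to mean zero and using (4) gives $\mathbb Ee^{\psi+\psi^4/256}\le1+\kappa$. Since $\xi^4\le2\zeta^4$ and $\zeta^4\le8\psi^4+8\kappa^4$,

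$$\xi+\gamma\xi^4\le\zeta+\zeta^4/2048\le\psi+\psi^4/256-\kappa+\kappa^4/256 .$$

The first claim follows from $\log(1+\kappa)\le\kappa-\kappa^4/256$.

If $X$ is low, shift $u$ down to mean $d^2$. Then (4) gives $\mathbb E\psi(u)\ge d^2-(d^2+d^4)/6$, so $\mathbb E\zeta\ge I$. Finally, $\xi\ge\zeta+\gamma\xi^4$. ∎

**Lemma 2.** *If $X$ is high, Rules A and B each stop with probability at most $e^{-\ell}$. If $X$ is low, Rule A has $\mathbb E\tau\le(\ell+3/2)/I$, and Rule B has*

$$\mathbb E\tau\le\frac{\ell+3/2-\log(5/2)}{I}.$$

*Suppose in addition that $(X-\mathbb EX)^2$ ranges over a uniformly integrable family and that $\ell$ is bounded. Then Rule A has $d^2\,\mathbb E\tau\le2\ell+o(1)$ as $d\to0$, uniformly over low $X$.*

*Proof.* For Rule A, the first two claims follow from Ville's inequality and Wald's identity. For the last, $\zeta$ is nonincreasing in $X$, so we may assume $\mathbb EX=0$. For any $\eta>0$, the overshoot is at most $\eta+\frac32\sum_{n\le\tau}\mathbf 1\{u_n>\eta\}$. Therefore

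$$\big(I-\tfrac32\mathbb P(u>\eta)\big)\,\mathbb E\tau\le\ell+\eta .$$

Uniform integrability gives $\mathbb P(u>\eta)=o(d^2)$ uniformly, and $\eta$ is arbitrary.

For Rule B, define

$$\phi(D)=\begin{cases}1-2D/5,&0\le D\le3/2,\\ \frac25e^{3/2-D},&D\ge3/2.\end{cases}$$

The linear piece is tangent to the exponential, so $\phi(D)\le\frac25e^{3/2-D}$ for all $D\ge0$. The randomization preserves the means of both $D$ and $\phi(D)$, and observations are taken only when $D\ge3/2$.

If $X$ is high, $\phi(D)$ is therefore a nonnegative supermartingale. It starts at a value at most $e^{-\ell}$ and equals 1 on stopping. If $X$ is low, the nonnegative process $D$ decreases in conditional mean by at least $I$ per observation. Optional stopping gives both bounds. ∎

The next lemma is the overshoot cancellation. It applies to any bounded increment distribution with positive mean and upper bound 2, including lattice distributions.

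**Lemma 3.** *Apply Rule C to independent copies of any bounded variable $\xi\le2$ with $\mathbb E\xi>0$. Let $\Gamma=\mathbb E\xi^4/\mathbb E\xi^2$. Then*

$$|\mathbb E\Delta|\le8\Gamma,\qquad \mathbb E\Delta^2\le22\Gamma .$$

*Proof.* Let $H\in(0,2]$ be the first strict ascending ladder height of the walk, and put $h_j=\mathbb EH^j$. We first show that

$$h_3/h_1\le2\Gamma. \tag{5}$$

Let $-H'$ be the first weak descending ladder height. Let $p$ be the probability that it does not exist, and let $h_j'=\mathbb E[(H')^j;\,H'\text{ exists}]$. The Wiener–Hopf factorization (Feller 1971, Section XVIII.3) states that

$$\mathbb Ee^{z\xi}-1=\big(\mathbb Ee^{zH}-1\big)\big(1-\mathbb E[e^{-zH'};\,H'\text{ exists}]\big)$$

for imaginary $z$. All variables are bounded, so we may compare Taylor coefficients:

$$\mathbb E\xi^2=ph_2+2h_1h_1',\qquad \mathbb E\xi^4=ph_4+4h_3h_1'-6h_2h_2'+4h_1h_3' .$$

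By Cauchy–Schwarz,

$$h_2h_2'\le(h_1h_3h_1'h_3')^{1/2}\le(h_3h_1'+h_1h_3')/2.$$

Log-convexity of moments gives $h_4\ge h_2h_3/h_1$. Hence

$$\mathbb E\xi^4\ge ph_4+h_3h_1'\ge\frac{h_3}{h_1}(ph_2+h_1h_1')\ge\frac{h_3}{2h_1}\,\mathbb E\xi^2,$$

which is (5).

The overshoot $R(t)$ of a climb of length $t$ is also the overshoot of the renewal process of ladder heights. Let

$$U(t)=\sum_{n\ge0}\mathbb P(H_1+\dots+H_n\le t),$$

which is zero for $t<0$. Wald's identity gives $\rho(t):=\mathbb ER(t)=h_1U(t)-t$ for $t\ge0$. The inequalities of Lorden (1970) state that, for every $t\ge0$,

$$0\le\rho(t)\le\bar\rho:=\frac{h_2}{h_1},\qquad \mathbb ER(t)^2\le\frac{4h_3}{3h_1}. \tag{6}$$

The overshoots are nonnegative, so $\Delta^2\le2\sum_iR_i^2$. Together, (5) and (6) give $\mathbb E\Delta^2\le64\Gamma/3\le22\Gamma$.

For the mean, let $e(z)=\mathbb P(H>z)/h_1$ be the equilibrium density on $[0,2]$. The renewal identity $\int_0^t\mathbb P(H>z)U(t-z)\,dz=t$ shows that

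$$\int_0^2\big(\rho(t-z)-z\big)e(z)\,dz=0\qquad\text{for every }t\ge2. \tag{7}$$

Summing over the ladder step that covers $V_1$, we find that $R_1$ has density

$$e_1(z)=\mathbb E\big[\mathbf 1\{H>z\}\,U(1-H+z)\big].$$

For $0<z<H$ we have $|h_1U(1-H+z)-1|\le\max(\bar\rho,H)$. Indeed, if $1-H+z\ge0$, the expression inside the absolute value is $\rho(1-H+z)-(H-z)$. Otherwise it is $-1$, and $H>1$. Thus

$$|e_1(z)-e(z)|\le\frac1{h_1}\mathbb E\big[\mathbf 1\{H>z\}\max(\bar\rho,H)\big].$$

Also $|\rho(t-z)-z|\le\max(\bar\rho,z)$. Using (7), for each fixed $t\ge2$ we obtain

$$\big|\mathbb E[\rho(t-R_1)-R_1]\big|\le\frac{\mathbb E[H\max(\bar\rho,H)^2]}{h_1}\le\bar\rho^2+\frac{h_3}{h_1}\le\frac{2h_3}{h_1}\le4\Gamma .$$

The third climb has length $t-R_1$, where $t=\ell/2-V_2-R_2$ is at least 2 and is independent of $R_1$. Therefore $|\mathbb E(R_3-R_1)|\le4\Gamma$. Exchanging the first two climbs gives the same bound for $R_4-R_2$. ∎

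We can now show that Rule C pays nothing for overshoot.

**Lemma 4.** *Let $\ell\ge L_0:=10^7$. If $X$ is high, Rule C stops with probability at most $e^{-\ell}$. If $X$ is low, then*

$$\mathbb E\tau\le\frac{\ell}{I}=\frac{2\ell}{d^2(1-d^2/3)} .$$

*Proof.* Suppose $X$ is high. If $\mathbb P(\xi>0)=0$, the rule never stops. Otherwise Lemma 1 gives $\mathbb Ee^\xi<1$, so there is $t>0$ with $\mathbb Ee^{(1+t)\xi}=1$. Let $\tilde{\mathbb E}$ refer to increments tilted by $e^{(1+t)\xi}$. These have positive mean, so the rule stops almost surely under the tilt. By a change of measure and (2),

$$\mathbb P(\tau<\infty)=\tilde{\mathbb E}e^{-(1+t)S_\tau}\le e^{-\ell}\,e^{-t(\ell-4)}\,\tilde{\mathbb E}e^{-\Delta}. \tag{8}$$

If $t\ge1$, this is at most $e^{-\ell}$ because $|\Delta|\le4$.

Let $t<1$, and put $\tilde\Gamma=\tilde{\mathbb E}\xi^4/\tilde{\mathbb E}\xi^2$. We use the bound $e^y\le1+y+4.2y^2$, valid for $y\le4.5$. Applied to $\tilde{\mathbb E}e^{-(1+t)\xi}=1$, it gives $\tilde{\mathbb E}\xi\le9\,\tilde{\mathbb E}\xi^2$.

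Lemma 1 says that $\tilde{\mathbb E}e^{-t\xi+\gamma\xi^4}\le1$. Jensen's inequality then gives $\gamma\,\tilde{\mathbb E}\xi^4\le t\,\tilde{\mathbb E}\xi$, and so $t\ge\gamma\tilde\Gamma/9$. By Lemma 3 for the tilted increments,

$$\tilde{\mathbb E}e^{-\Delta}\le1+8\tilde\Gamma+4.2\cdot22\,\tilde\Gamma\le e^{101\tilde\Gamma}.$$

Since $\gamma(\ell-4)/9\ge101$, the right side of (8) is at most $e^{-\ell}$.

Now suppose $X$ is low. Wald's identity gives $\mathbb E\tau=(\ell+\mathbb E\Delta)/\mathbb E\xi$. If $\mathbb E\zeta\ge0.51d^2$, then

$$\mathbb E\tau\le\frac{\ell+4}{1.02I}\le\frac\ell I .$$

In the remaining case, $0<\mathbb E\psi(u)<0.85d^2$. This forces $\mathbb Eu\le1/2$, since otherwise shifting $u$ down to mean $1/2$ and using (4) would give $\mathbb E\psi(u)\ge1/2-(1/4+d^2)/6$.

Because $|\psi(u)|\ge|\bar u|/2$, we have pointwise

$$u\le\psi(u)+\tfrac23\psi(u)^2+(u-3)_+ .$$

Because $\mathbb Eu\le1/2$, we also have $(u-3)_+\le(u-\mathbb Eu)^2/10$. Taking expectations and using $\mathbb Eu\ge d^2$ yields $\mathbb E\psi(u)^2\ge0.075d^2$. As $d\le1/10$,

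$$\mathbb E\xi^2\ge0.98\operatorname{Var}\psi(u)\ge0.98\big(0.075d^2-(0.85d^2)^2\big)\ge I/8 .$$

Lemma 1 now gives $\mathbb E\xi\ge I(1+\gamma\Gamma/8)\ge I(1+8\Gamma/\ell)$. By Lemma 3,

$$\mathbb E\tau\le\frac{\ell+8\Gamma}{\mathbb E\xi}\le\frac\ell I. \qquad∎$$

The last lemma supplies the lower bounds. Write $\lambda_{\max}=\max_x\lambda_x$.

**Lemma 5.** *Consider a procedure with finite expected sample size on the configurations below.*

*(a) Suppose its PCS is at least $P^*$ at each of the $k$ configurations in $\mathcal N$ with one mean $\delta$ and the others 0. Then, at the configuration in $\mathcal N$ with all means 0,*

$$\delta^2\,\mathbb EN\ge2L\Lambda-2L\lambda_{\max}^2-4\lambda_{\max}\sqrt\Lambda .$$

*(b) If it meets the IZ guarantee on $\mathcal F$, then some configuration of two-point distributions with variances $\lambda_x^2$ has*

$$\delta^2\,\mathbb EN\ge4P^*\Lambda-4\lambda_{\max}^2.$$

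*Proof.* In each part, let $\pi_x$ be the probability of selecting $x$ when all means are zero, so that $\sum_x\pi_x=1$.

(a) Raising $\mu_x$ to $\delta$ changes this probability to some $\pi_x'\ge P^*$. The change-of-measure inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1) states that $\delta^2\mathbb EN_x/(2\lambda_x^2)$ is at least the relative entropy of Bernoulli$(\pi_x)$ with respect to Bernoulli$(\pi_x')$. The entropy of Bernoulli$(\pi_x)$ is at most $2\sqrt{\pi_x}$, so this relative entropy is at least $(1-\pi_x)L-2\sqrt{\pi_x}$. Multiply by $2\lambda_x^2$ and sum, using

$$\sum_x\lambda_x^2\sqrt{\pi_x}\le\Big(\sum_x\lambda_x^4\Big)^{1/2}\le\lambda_{\max}\sqrt\Lambda.$$

(b) Let a sample from $x$ equal $-2\lambda_x^2/\delta$ with probability $p_x=\delta^2/(\delta^2+4\lambda_x^2)$, and equal $\delta/2$ otherwise. It has mean 0 and variance $\lambda_x^2$.

Replacing each sample $X$ of one alternative $x$ by $\delta-X$ raises its mean to $\delta$ and leaves the value $\delta/2$ unchanged. The two runs therefore coincide unless the original run sees an exceptional sample from $x$. By Wald's identity, this has probability at most $p_x\mathbb EN_x$. Hence

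$$P^*\le\pi_x+\frac{\delta^2\,\mathbb EN_x}{4\lambda_x^2}.$$

Multiplying by $4\lambda_x^2$ and summing finishes the proof. ∎

### 5.3 The Main Result

**Theorem 2.** *Fix $P^*\in(0,1)$. For every $k$, $\delta$ and $0<\varepsilon\le1/100$, Algorithm 2 meets the good selection guarantee, and hence the IZ guarantee, on $\mathcal F$. This holds with Rule A, with Rule B, and, if $L\ge L_0$, with Rule C.*

*Along any sequence of problems satisfying (1), with $\varepsilon\to0$ sufficiently slowly, the following hold.*

*(a) Let $F\in\mathcal F$ vary along the sequence, with arbitrary means and with the variables $(X-\mu_x)^2/\lambda_x^2$, $X\sim F_x$, uniformly integrable. Then Rule A gives*

$$\limsup\frac{\delta^2\,\mathbb E_FN}{\Lambda}\le2L.$$

*Its worst-case PCS, over configurations in $\mathcal F$ with a gap of at least $\delta$, tends to $P^*$. Moreover, $\delta^2N^*(\mathcal N)/\Lambda\to2L$.*

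*(b) For every $P^*$,*

$$\max\{2L,4P^*\}\le\liminf\frac{\delta^2N^*(\mathcal F)}{\Lambda}\le\limsup\frac{\delta^2N^*(\mathcal F)}{\Lambda}\le2L+3-2\log\tfrac52 .$$

*Algorithm 2 with Rule B satisfies the upper bound. In particular, if $P^*\le0.79$, then $\liminf N^*(\mathcal F)/N^*(\mathcal N)>1$.*

*(c) If $L\ge L_0$, then*

$$\lim\frac{\delta^2N^*(\mathcal F)}{\Lambda}=2L\qquad\text{and}\qquad\lim\frac{N^*(\mathcal F)}{N^*(\mathcal N)}=1 .$$

*Algorithm 2 with Rule C attains this limit.*

*Proof.* We begin with validity. Regard all $k$ estimates $\hat\mu_x$ as defined, whether or not they are computed. By (3), all are within $\varepsilon\delta$ of their means, except on an event of probability at most $\varepsilon\alpha$.

Fix an alternative $x^*$ with the largest mean $\mu^*$. Conditional on Step 1, its transformed samples are high if $\mu^*\ge m+(1-\varepsilon)\delta$. By Lemmas 2 and 4, the probability that this inequality holds and $x^*$ is eliminated is at most $e^{-\ell}=(1-\varepsilon)\alpha$.

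Suppose neither exceptional event occurs. If $x^*$ survives, then $\mu_{\hat x}\ge\mu^*-2\varepsilon\delta$. If it is eliminated, then $\mu^*<m+(1-\varepsilon)\delta$ and $\hat\mu_{\hat x}\ge m$, so

$$\mu_{\hat x}\ge m-\varepsilon\delta>\mu^*-\delta .$$

The selection is good in both cases, which proves the guarantee.

Next we bound the sample size. Put $\Lambda'=\sum_x\nu_x^2=\Lambda+k\delta^2/\varepsilon$. Suppose the chosen rule satisfies $d^2\mathbb E\tau\le K$ for all low streams under consideration.

Conditional on Step 1, alternative $x$ is low if $\mu_x\le m+\varepsilon\delta$. By Markov's inequality, its expected cost in Steps 2 and 3 is then at most

$$\mathbb E\tau+M_x\,\mathbb P(\tau>M_x/\varepsilon)\le(1+\varepsilon)\,\mathbb E\tau\le\frac{(1+\varepsilon)K\nu_x^2}{(1-2\varepsilon)^2\delta^2}.$$

Any other alternative costs at most $2M_x/\varepsilon\le10r\nu_x^2/(\varepsilon^3\delta^2)$ in these steps.

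Choose a member of $A_0$ with the largest mean. Unless its estimate is inaccurate, every alternative that is not low has a mean strictly larger than those of all $J$ draws. By exchangeability, an additional independent draw has this property with probability at most $1/(J+1)$. Thus

$$\mathbb E\sum_{x\text{ not low}}\nu_x^2\le\Lambda'\Big(\frac1J+\frac\varepsilon k\Big).$$

Step 1 costs at most $J\max_xM_x$. Adding these contributions and using $\Lambda'/k\le\max_x\nu_x^2$, we obtain the finite-sample bound

$$\delta^2\,\mathbb EN\le\Lambda'\Big(\frac{(1+\varepsilon)K}{(1-2\varepsilon)^2}+10\varepsilon\Big)+\frac{20r^2}{\varepsilon^6}\max_x\nu_x^2 . \tag{9}$$

For fixed $\varepsilon$, condition (1) makes $\Lambda'/\Lambda\to1$ and makes the last term $o(\Lambda)$. Both facts remain true if $\varepsilon\to0$ slowly enough, at a rate that does not depend on $F$. Then $\ell\to L$, and $d\le\sqrt\varepsilon\to0$ for every alternative.

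By Lemmas 2 and 4, we may take the following values in (9):

- $K\to2L$ for Rule A, under the hypothesis of (a);
- $K\to2L+3-2\log(5/2)$ for Rule B, uniformly over $\mathcal F$;
- $K\to2L$ for Rule C, uniformly over $\mathcal F$, when $L\ge L_0$.

This proves all the upper bounds, including the one for $N^*(\mathcal N)$.

Since $\lambda_{\max}^2/\Lambda\to0$, Lemma 5 gives all the lower bounds. The function $4p+2\log(1-p)$ is concave, vanishes at 0, and is positive at $0.79$. Hence $4P^*>2L$ for $0<P^*\le0.79$.

It remains to prove tightness in (a). Suppose the worst-case PCS were at least some $P'\in(P^*,1)$ along a subsequence. At normal equal means, Lemma 5(a) would then give

$$\liminf\frac{\delta^2\,\mathbb EN}{\Lambda}\ge2\log\frac1{1-P'}>2L.$$

This contradicts the upper bound in (a). ∎

## 6 NUMERICAL VALUES OF THE BOUNDS

The table evaluates the limiting bounds of Theorem 2; it does not report simulations. Costs are in units of $\Lambda/\delta^2$.

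| $P^*$ | Normal cost | Finite-variance lower bound | Finite-variance upper bound | Ratio to normal cost |
|---|---|---|---|---|
| 0.50 | 1.386 | 2.000 | 2.554 | 1.44 to 1.85 |
| 0.75 | 2.773 | 3.000 | 3.941 | 1.08 to 1.43 |
| 0.90 | 4.605 | 4.605 | 5.773 | 1 to 1.26 |
| 0.95 | 5.991 | 5.991 | 7.159 | 1 to 1.20 |
| 0.99 | 9.210 | 9.210 | 10.378 | 1 to 1.13 |

In the first two rows, every procedure valid on $\mathcal F$ has a larger worst-case cost than the normal optimum. In every row, Rule A has limiting cost at most the normal cost on any fixed noise distribution, while remaining valid on all of $\mathcal F$. The remainder in (9) is large, so these limits should not be read as predictions for moderate $k$.

## 7 CONCLUSION

Known variances suffice for a finite-sample IZ guarantee. For a fixed number of alternatives, a modification of BIZ provides it and is nearly tight as $\delta\to0$. In the many-alternative regime (1), dropping normality adds at most $(1.17+o(1))\Lambda/\delta^2$ to the optimal worst-case expected sample size. The relative increase is asymptotically positive for $P^*\le0.79$, and is asymptotically zero for every fixed $P^*$ sufficiently close to one. We have not determined the smallest confidence level at which it vanishes, nor its exact value below that level.
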